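# On ℓ₁-regularized and polynomial-time estimation for sparse nonlinear models whose link has a critical point

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [8], ℓ₁-regularized estimation was shown to be as precise as ℓ₀-regularized estimation for several sparse nonlinear models whose link has slope bounded away from zero. This note shows that a single point of zero slope separates the two, even if the link is known, analytic and strictly increasing and the design is orthogonal. Suppose there are $n$ observations, $s$ nonzero parameters, and a critical point of order $m$. Up to logarithms, the worst-case mean squared prediction error is $s/n$ for ℓ₀-regularized least squares and $(s/n)^{m/(2m-1)}$ for optimally tuned ℓ₁-regularized least squares. A convex estimator attains $(s/n)^{(m+1)/(2m)}$. Under the planted clique conjecture, no polynomial-time method attains the ℓ₀ rate when $s=n^\gamma$, $0<\gamma<1$, and none improves on the exponent of the convex estimator when $\gamma\ge1/(m+1)$.

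*Keywords and phrases.* Regularization, sparsity, nonlinear regression, analytic link, critical point, orthogonal design, planted clique.

*AMS subject classification.* Primary 62J02; secondary 62C20, 68Q17.

## 1 Introduction

Consider the regression model
$$y=f(X\beta)+\epsilon,\qquad X\in\mathbb R^{n\times p},\quad \beta\in\mathbb R^p,\quad y,\epsilon\in\mathbb R^n. \tag{1.1}$$
The design $X$ is fixed, the link $f$ is known and acts coordinatewise, and $\beta$ has at most $s$ nonzero coordinates. We measure the quality of an estimate $v$ by $\|v-\beta\|_2$ and by the prediction error
$$R(v)=n^{-1}\|f(Xv)-f(X\beta)\|_2^2 .$$

For incoherent designs, Chi obtained error bounds for ℓ₀-regularized estimators in [7] and for ℓ₁-regularized ones in [8]. He observed that the latter, though easier to compute, did not always appear to reach the precision of the former. Both papers require the slope of $f$ to be bounded away from zero. Under that requirement, the discrepancy comes only from the method of proof (cf. [9, 17, 19] and Proposition 2.1 below).

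We ask what happens when $f$ is still analytic and strictly increasing, but $f'$ vanishes somewhere, as for $z^3$ or $z+\sin z$. Then the discrepancy is real. It occurs for orthogonal designs and, for prediction, it extends to all efficient methods under the planted clique conjecture. If $m$ is the highest order to which $f-f(z)$ vanishes at a point $z$, the worst-case errors are, up to logarithmic factors, as follows.

| Estimator | $R(v)$ | $\lVert v-\beta\rVert_2^2$ |
|---|---|---|
| ℓ₀-regularized least squares | $s/n$ | $(s/n)^{1/m}$ |
| ℓ₁-regularized convex loss (upper bounds) | $(s/n)^{(m+1)/(2m)}$ | $(s/n)^{1/m}$ |
| ℓ₁-regularized least squares, best tuning | $(s/n)^{m/(2m-1)}$ | $(s/n)^{1/(2m-1)}$ |

The main result is that, under the planted clique conjecture, the exponent $(m+1)/(2m)$ is the best possible in polynomial time when $s\ge n^{1/(m+1)}$. For example, let a bounded signal be sparse in a known orthonormal basis, and observe its coordinatewise cube in white noise. The cube can be denoised at the rate $s/n$, but for $s\ge n^{1/4}$ it can be denoised efficiently only at the rate $(s/n)^{2/3}$.

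Computational lower bounds for prediction in sparse *linear* models were given in [20] for estimators with sparse output, and in [6, 15] for general estimators under a conjecture on negatively spiked sparse PCA. They need ill-conditioned designs, since thresholding solves the orthogonal case. The gaps for Gaussian single-index models in [10] do not arise for monotone links with additive noise. The closest phenomenon we know of is the statistical query lower bound of [12] for halfspaces with randomly flipped labels, where a small set of hidden observations also causes a slow rate. There the link is a step function. An analytic link is nowhere constant, so the remaining observations carry signal too, and most of our work goes into reproducing that signal within a reduction.

## 2 Main results

Denote the rows of $X$ by $X_1^\top,\dots,X_n^\top$ and its columns by $V_1,\dots,V_p$. As in [8], for an interval $I$, let
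$$\mathcal D(I)=\{v: X_i^\top v\in I,\ 1\le i\le n\},\qquad \mathcal D(I,s)=\{v\in\mathcal D(I): |\mathrm{spt}(v)|\le s\},$$
where $\mathrm{spt}(v)$ is the support of $v$. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n,p,s,X,\beta$ or the confidence level.

### 2.1 Conditions and general error bounds

The first condition is assumed throughout.

**Condition A1.** $I$ is a compact interval with $0$ in its interior. The function $f$ is analytic near $I$ and strictly increasing on $I$, and $f'\ne0$ at the endpoints of $I$.

Let
$$m=\max_{z\in I}\ \min\{k\ge1: f^{(k)}(z)\ne0\},$$
and fix an interior point $z_0$ at which the maximum is attained. Then $m$ is odd and $f_m:=f^{(m)}(z_0)/m!>0$. The slope condition of [8] is the case $m=1$.

**Condition A2.** $\|V_j\|_2^2=n$ for all $j$, and $\mu_X:=\max_{i\ne j}|V_i^\top V_j|/n\le 1/(72s)$.

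**Condition A3.** There are constants $\sigma,c_\epsilon$ such that $\Pr\{|a^\top\epsilon|>t\|a\|_2\}\le c_\epsilon e^{-t^2/(2\sigma^2)}$ for all $t\ge0$ and $a\in\mathbb R^n$.

Condition A3 is the tail condition of [8] and does not require independence. Let $F$ be an antiderivative of $f$. We compare three estimators:
$$
\begin{aligned}
\hat\beta_0&=\arg\min_{v\in\mathcal D(I,s)}\|y-f(Xv)\|_2^2,\\
\hat\beta_1&=\arg\min_{v\in\mathcal D(I)}\Big[\|y-f(Xv)\|_2^2+c_r\|v\|_1\Big],\\
\hat\beta_c&=\arg\min_{v\in\mathcal D(I)}\Big[\sum_{i=1}^nF(X_i^\top v)-y^\top Xv+c_r\|v\|_1\Big].
\end{aligned}
$$
The last program is convex. Its loss is the matching loss of [1] (see also [14]), which has the form of the exponential linear log-likelihood in [8]. For $\hat\beta_c$ we allow any feasible point whose objective value is within $1$ of the minimum.

**Proposition 2.1.** *Suppose Conditions A1–A3 hold, $n\ge2$ and $\beta\in\mathcal D(I,s)$. Given $q\in(0,1)$, let $\lambda=\ln(np/q)$, and suppose $\delta:=\sqrt{s\lambda/n}\le1$. Let $c_r=C_0\sqrt{n\lambda}$ for a sufficiently large constant $C_0$. Then, with probability at least $1-q$,*
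$$
\begin{aligned}
R(\hat\beta_0)&\le C\delta^2, &\|\hat\beta_0-\beta\|_2&\le C\delta^{1/m},\\
R(\hat\beta_c)&\le C\delta^{(m+1)/m}, &\|\hat\beta_c-\beta\|_2&\le C\delta^{1/m},\\
R(\hat\beta_1)&\le C\delta^{2m/(2m-1)},\qquad &\|\hat\beta_1-\beta\|_2&\le C\delta^{1/(2m-1)}.
\end{aligned}
$$

For $m=1$ the three rows agree. In particular, the extra factor $\sqrt p$ that arises in [8, §3.2] for the domain $\mathcal D(I)$ is not needed.

### 2.2 Lower bounds

For the lower bounds, let $\epsilon\sim N(0,I_n)$ and $s=\lfloor n^\gamma\rfloor$, with $\gamma\in(0,1)$ fixed. We use only orthogonal designs:
$$\mathcal O(n,s)=\{(X,\beta):\ X\in\mathbb R^{n\times p}\text{ for some }p\le n,\ X^\top X=nI_p,\ \beta\in\mathcal D(I,s)\}.$$

**Proposition 2.2.** *Let $\delta=\sqrt{s\ln n/n}$. There are $(X,\beta)\in\mathcal O(n,s)$ such that, with probability tending to 1, simultaneously for all $c_r\ge0$ and all minimizers $\hat\beta_1$,*
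$$R(\hat\beta_1)\ge c\,\delta^{2m/(2m-1)},\qquad \|\hat\beta_1-\beta\|_2\ge c\,\delta^{1/(2m-1)}.$$

Thus the bounds for $\hat\beta_1$ are sharp, including the logarithm, even if $c_r$ is chosen with knowledge of $y$ and $\beta$.

For the main result we need the planted clique conjecture in its search form. Let $\mathcal G(N,K)$ be the law of a random graph on $N$ vertices with edge probability $1/2$, in which a uniformly chosen set $\mathcal K$ of $K$ vertices has been made a clique.

**Condition PC.** For each $\eta\in(0,1/2)$ and $K=\lfloor N^{1/2-\eta}\rfloor$, no randomized polynomial-time algorithm finds a $K$-clique in $G\sim\mathcal G(N,K)$ with probability bounded away from $0$ as $N\to\infty$.

As is customary for reductions to continuous models (cf. [5]), algorithms operate on real numbers. Arithmetic, evaluation of $f$, $F$ and standard analytic functions, and uniform or normal sampling have unit cost.

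**Proposition 2.3.** *Suppose $m>1$ and Condition PC holds. Let $\hat y=\hat y(X,y)\in\mathbb R^n$ be computable in randomized polynomial time. Then for every $\tau>0$,*
$$\liminf_{n\to\infty}\ \inf_{(X,\beta)\in\mathcal O(n,s)}\Pr\Big\{\tfrac1n\|\hat y-f(X\beta)\|_2^2\le n^{-\tau}r_n\Big\}=0,$$
*where*
$$r_n=\frac sn\,\min\big\{s,\ (n/s)^{1/m}\big\}^{(m-1)/2}.$$
*In particular, $r_n\asymp(s/n)^{(m+1)/(2m)}$ if $\gamma\ge1/(m+1)$.*

Some comments are in order. First, $\hat y$ need not be of the form $f(Xv)$. Also, $X$ may be taken square, by appending orthogonal columns with zero coefficients.

Second, for orthogonal $X$, the polytope $\mathcal D(I)$ lies between centered balls of radii $c/\sqrt n$ and $C$. So the ellipsoid method computes $\hat\beta_c$ in polynomial time on the event $\|y\|_\infty\le n$, whose probability tends to 1. Hence, under Condition PC, the prediction exponent of $\hat\beta_0$ is attainable in polynomial time *if and only if $f'$ has no zero in $I$*. The optimal polynomial-time exponent is determined for $\gamma\ge1/(m+1)$. For smaller $\gamma$ we prove a gap of $s^{(m-1)/2-o(1)}$, and we do not know whether it is sharp.

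Third, noise inside the link removes the gap. Suppose $y=f(X\beta+\xi)+\epsilon$, as in [8, §3.3], where the $\xi_i$ are i.i.d., independent of $\epsilon$, with a known density on $[-r,r]$. Suppose $f$ is analytic and strictly increasing near $I+[-r,r]$. Then the link $\mathsf Ef(\cdot+\xi_1)$ is analytic with positive derivative, and the new errors satisfy Condition A3 by Hoeffding's inequality. Proposition 2.1 therefore applies with $m=1$.

### 2.3 Proofs

We will often use
$$c|z-z'|^m\le|f(z)-f(z')|\le C|z-z'|,\qquad z,z'\in I. \tag{2.1}$$
The lower bound is clear if $m=1$. Otherwise, the set $Z$ of zeros of $f'$ in $I$ is finite and $f'\ge c\,\mathrm{dist}(\cdot,Z)^{m-1}$ on $I$. At least half of the interval between $z$ and $z'$ is at distance at least $|z-z'|/(4|Z|)$ from $Z$. Integration gives (2.1).

The next lemma is Condition H1 of [8] on the whole of $\mathcal D(I)$. Its proof is a routine variant of the contraction arguments in [9, 17].

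**Lemma 2.4.** *In the setting of Proposition 2.1, with probability at least $1-q/2$, we have $\|\epsilon\|_\infty\le C\sqrt\lambda$, $\|X^\top\epsilon\|_\infty\le C\sqrt{n\lambda}$, and*
$$|\langle\epsilon,f(Xv)-f(X\beta)\rangle|\le C\sqrt{n\lambda}\,\|v-\beta\|_1\quad\text{for all }v\in\mathcal D(I). \tag{2.2}$$

*Proof.* By Condition A3, with probability at least $1-q/4$, the first two bounds hold and
$$\max_j\Big|\sum_i\epsilon_if'(X_i^\top\beta)X_{ij}\Big|\le C\sqrt{n\lambda}.$$
Let $r=\|v-\beta\|_1$, so that $\|X(v-\beta)\|_2\le r\sqrt n$. The left side of (2.2) is at most $Cn\sqrt\lambda$. By Taylor's formula it is also at most $C\sqrt{n\lambda}\,r+C\sqrt\lambda\,nr^2$. This proves (2.2) for $r\ge\sqrt n$ and for $r\le1/\sqrt n$.

For the other values we use Talagrand's comparison inequality [18, §8.6]. Under Condition A3, for bounded $T\subset\mathbb R^n$ containing $0$, with probability at least $1-2e^{-u^2}$,
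$$\sup_{t\in T}|\langle\epsilon,t\rangle|\le C\Big(\mathsf E\sup_{t\in T}\langle g,t\rangle+u\sup_{t\in T}\|t\|_2\Big),\qquad g\sim N(0,I_n).$$
Take $T=\{f(Xv)-f(X\beta):v\in\mathcal D(I),\ \|v-\beta\|_1\le r\}$. By (2.1), its radius is at most $Cr\sqrt n$. By (2.1) and the Sudakov–Fernique inequality, the expectation is at most $Cr\,\mathsf E\|X^\top g\|_\infty\le Cr\sqrt{n\lambda}$. Apply this with $u=C\sqrt\lambda$ to the $O(\ln n)$ dyadic values of $r$ in $[1/\sqrt n,2\sqrt n]$. ∎

*Proof of Proposition 2.1.* By Condition A2, if $\|d\|_1\le6\sqrt s\|d\|_2$, then
$$n^{-1}\|Xd\|_2^2\ge\|d\|_2^2-\mu_X\|d\|_1^2\ge\|d\|_2^2/2. \tag{2.3}$$
We work on the event of Lemma 2.4.

Let $v$ be $\hat\beta_1$ or $\hat\beta_c$, and let $d=v-\beta$. In the first case put $k=2m$ and $\Psi=nR(v)$. In the second put $k=m+1$ and
$$\Psi=\sum_i\int_{X_i^\top\beta}^{X_i^\top v}[f(z)-f(X_i^\top\beta)]\,dz.$$
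In both cases,
$$\Psi\ge c\,nR(v),\qquad \Psi\ge c\sum_i|X_i^\top d|^k\ge cn\big(\|Xd\|_2^2/n\big)^{k/2}. \tag{2.4}$$
For $\hat\beta_c$, the first inequality follows by multiplying the integrand by $f'(z)/\max_If'\le1$. The others follow from (2.1) and Jensen's inequality.

Compare the objective values at $v$ and $\beta$. For $C_0$ large, Lemma 2.4 gives
$$\Psi\le (c_r/2)\|d\|_1+c_r(\|\beta\|_1-\|v\|_1)+1.$$
Since $\|d\|_1+\|\beta\|_1-\|v\|_1\le2\sum_{j\in\mathrm{spt}(\beta)}|d_j|$, this yields
$$\Psi+(c_r/2)\|d\|_1\le2c_r\sqrt s\,\|d\|_2+1.$$
If $c_r\sqrt s\|d\|_2\le1$, then $\|d\|_2\le C\delta$ and $R(v)\le C/n\le C\delta^2$, which is enough. Otherwise the right side is at most $3c_r\sqrt s\|d\|_2=3C_0n\delta\|d\|_2$. Then (2.3) applies, and (2.4) gives $\|d\|_2^k\le C\delta\|d\|_2$ and $R(v)\le C\delta\|d\|_2$. Thus $\|d\|_2\le C\delta^{1/(k-1)}$ and $R(v)\le C\delta^{k/(k-1)}$, as claimed.

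For $\hat\beta_0$, note that $\{Xv:v\in\mathcal D(I,s)\}\subset I^n$ lies in at most $p^s$ subspaces of dimension at most $s$. So it has a $(1/n)$-net in the $\ell_\infty$-norm with at most $(Cnp)^s$ points. With probability at least $1-q/2$, every point $z$ of the net satisfies
$$|\langle\epsilon,f(z)-f(X\beta)\rangle|\le C\sqrt{s\lambda}\,\|f(z)-f(X\beta)\|_2 .$$
Using the net point nearest to $X\hat\beta_0$,
$$nR(\hat\beta_0)\le2\langle\epsilon,f(X\hat\beta_0)-f(X\beta)\rangle\le C\sqrt{s\lambda}\Big(\sqrt{nR(\hat\beta_0)}+1\Big).$$
Hence $R(\hat\beta_0)\le C\delta^2$. By (2.1), Jensen's inequality and (2.3), $\|\hat\beta_0-\beta\|_2^{2m}\le C\delta^2$. ∎

*Proof of Proposition 2.2.* As in [2, 21], we show that a small penalty fits noise and a large one causes bias.

Fix $z_1>0$ in the interior of $I$. Choose a rotation $O$ of the plane, with columns $o_1,o_2$, such that $O(z_0,z_1)^\top$ has no zero coordinate and $o_1$ is not orthogonal to $(1,1)^\top$ or $(1,-1)^\top$. Only finitely many rotations are excluded. On a fixed open disc $\mathcal U\subset I^2$ centered at $(z_0,z_1)$, the function $u\mapsto\|Ou\|_1$ is then linear, with nonzero derivative in $u_1$.

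Let $k=\lfloor s/2\rfloor$ and $M=\lfloor n/(4k)\rfloor\asymp n/s$. Take $X$ block diagonal, with two kinds of blocks.

- There are $k$ blocks of size $2M\times2$. Each has $M$ rows equal to $\sqrt{n/M}\,o_1^\top$ and $M$ rows equal to $\sqrt{n/M}\,o_2^\top$. Its coefficient vector is $\sqrt{M/n}\,O(z_0,z_1)^\top$.
- Each of the remaining rows, of which there are at least $n/2$, is a $1\times1$ block with entry $\sqrt n$ and coefficient $0$.

Then $(X,\beta)\in\mathcal O(n,s)$, and the minimization separates over the blocks. Write $c_r=\kappa\sqrt n$ and $D=f(z_1)-f(0)>0$. Let $\kappa_n=c_1\sqrt{\ln n}$, with $c_1>0$ so small that, for large $n$,
$$\Pr\{\epsilon_1\ge D+\kappa_nz_1/D\}\ge n^{-(1-\gamma)/(2m)}.$$

Suppose $\kappa\le\kappa_n$. In a $1\times1$ block, the fitted index minimizes
$$-2\epsilon_i[f(u)-f(0)]+[f(u)-f(0)]^2+\kappa|u|,\qquad u\in I.$$
If $\epsilon_i\ge D+\kappa_nz_1/D$, this is at most $-\epsilon_iD$ at $u=z_1$, and at least $-\epsilon_iD/2$ whenever $f(u)-f(0)\le D/4$. So each such row is predicted with error greater than $D/4$. By Chebyshev's inequality, with probability tending to 1,
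$$C\|\hat\beta_1-\beta\|_2^2\ge R(\hat\beta_1)\ge cn^{-(1-\gamma)/(2m)}\ge\delta^{2/(2m-1)}.$$
This implies both claims.

Suppose $\kappa>\kappa_n$. In a $2M\times2$ block, let $\bar y_1,\bar y_2$ be the mean responses in the two halves. The pair $\hat u$ of fitted indices minimizes
$$[f(u_1)-\bar y_1]^2+[f(u_2)-\bar y_2]^2+\kappa M^{-1/2}\|Ou\|_1,\qquad u\in I^2.$$
With probability tending to 1, at least half of these blocks have $|\bar y_1-f(z_0)|\le(\kappa_n/M)^{1/2}$. Consider such a block. If $\hat u\in\mathcal U$, the derivative in $u_1$ vanishes at $\hat u$. With $h=|\hat u_1-z_0|$, this gives
$$c\kappa_nM^{-1/2}\le|f'(\hat u_1)|\,|f(\hat u_1)-\bar y_1|\le Ch^{m-1}\big[h^m+(\kappa_n/M)^{1/2}\big].$$
Since $\kappa_n\to\infty$, it follows that $h^{2m-1}\ge c\delta$. If $\hat u\notin\mathcal U$, one of its coordinates has error at least $c$.

In either case, $M$ rows of the block have $|X_i^\top(\hat\beta_1-\beta)|\ge c\delta^{1/(2m-1)}$. There are at least $kM/2\ge cn$ such rows in total. Orthogonality and (2.1) give both claims. None of the events used depends on $c_r$. ∎

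The same design shows that the first row of the table is minimax up to logarithms. In each block, either move the index $z_0$ by $M^{-1/(2m)}$, or move $z_1$, chosen with $f'(z_1)\neq0$, by $M^{-1/2}$. Each move costs $O(1)$ in Kullback–Leibler divergence. Assouad's lemma then gives the lower bounds $c(s/n)^{1/m}$ for the squared estimation error and $cs/n$ for the prediction error, respectively.

*Proof of Proposition 2.3.* Suppose instead that the probability is at least $c_0>0$ for all large $n$ and all $(X,\beta)\in\mathcal O(n,s)$. Fix $0<\eta\le1/50$ with $(4m+3)\eta<\tau$. Given $N$, let
$$K=\lfloor N^{1/2-\eta}\rfloor,\qquad n_0=\lfloor N^{1-\eta}\rfloor,$$
and let $L$ be the power of 2 in $[N^{1/(m+1)},2N^{1/(m+1)})$. We need the following result, which is proved in Section 3.

**Lemma 2.5.** *Let $G\sim\mathcal G(N,K)$ be conditioned on $1\in\mathcal K$. There is a randomized polynomial-time procedure that takes $G$ and an integer $s_0\le N$ determined by $\mathcal K$, and returns a design $X^0$ with $2n_0$ rows and a vector $y^0$. For a suitable unobserved vector $\beta^0$, the following hold as $N\to\infty$.*

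*(1) The law of $(X^0,\beta^0,y^0)$ is within $o(1)$ in total variation of the law of a triple $(X^*,\beta^*,y^*)$ that can be sampled in polynomial time. Here $(X^*,\beta^*)\in\mathcal O(2n_0,4L)$ always, and given this pair, $y^*\sim N(f(X^*\beta^*),I_{2n_0})$.*

*(2) On an event of probability $1-o(1)$, a fixed polynomial-time rule recovers $\mathcal K$ from $G$, $X^0$ and any vector $\hat y^0$ satisfying*
$$\|\hat y^0-f(X^0\beta^0)\|_2^2\le N^{1/2-(4m+3)\eta}. \tag{2.5}$$

Granting the lemma, let
$$\nu=\min\{\gamma,(1-\gamma)/m\},\qquad n=\lceil(4L)^{1/\nu}\rceil,\qquad B=\lfloor n^{\gamma-\nu}\rfloor .$$
Then $n$ is polynomial in $N$, and $n\ge N$ because $\nu\le1/(m+1)$. For large $N$,
$$4LB\le s,\qquad 2n_0B\le L^{m+1}B\le n^{\gamma+m\nu}\le n,\qquad nr_n/B\asymp n^{\nu(m+1)/2}\asymp\sqrt N. \tag{2.6}$$

Form a block diagonal regression from $B-1$ independent copies of $(X^*,\beta^*,y^*)$, with $(X^0,\beta^0,y^0)$ inserted at a uniformly random position. Add zero rows, with independent $N(f(0),1)$ responses, until there are $n$ rows. Multiply the design by $\sqrt{n/(2n_0)}$ and divide the coefficients by the same number. Compute $\hat y$, and let $\hat y^0$ be its part on the inserted block.

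Suppose for the moment that the inserted block is also a copy of $(X^*,\beta^*,y^*)$. By (2.6), the data then follow (1.1) with $(X,\beta)\in\mathcal O(n,s)$. Moreover, the position of the block is independent of $(X,\beta,y,\hat y)$. At most a fraction $1/\ln N$ of the blocks have squared error above $\ln N$ times the average. Hence, with probability at least $c_0-o(1)$, the inserted block has squared error at most
$$n^{1-\tau}r_nB^{-1}\ln N\le CN^{1/2-\tau}\ln N.$$
This implies (2.5) for large $N$. By part (1) of the lemma, the same holds for the actual inserted block. By part (2), we recover $\mathcal K$ with probability at least $c_0-o(1)$.

Finally, given an unconditioned graph, try each vertex in the role of vertex 1, relabeling the others at random, and try each value of $s_0$. Return any $K$-clique found. This takes polynomial time and contradicts Condition PC. ∎

## 3 Regression with a planted clique in the linear structure

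This section proves Lemma 2.5. The idea is to give a few rows, coming from the clique, an index relatively far from $z_0$, and to keep all other indices close to $z_0$. Accurate prediction then reveals the few rows. However, the other rows carry a signal whose squared norm is $LN^{-O(\eta)}$, which cannot be ignored in total variation. We manufacture this signal from a second part of the graph, without knowing the clique.

Several tools are borrowed. The conversion of edges into normal variables is from [16, 5]. Spreading a planted signal by an orthogonal matrix follows [5, 4]. The use of [11] in such reductions appears in [3], and moment matching is familiar from statistical query bounds [13].

### 3.1 Construction of the observations

Let
$$\rho=K/N,\quad \theta=N^{-\eta},\quad a=\theta^2,\quad b=\theta/\sqrt L,\quad h=f(z_0+a)-f(z_0),$$
$$p_0=\lceil2L/\rho\rceil,\qquad M=L\lfloor N/(3L)\rfloor .$$
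Throughout, $N$ is large. Since $m\ge3$ and $\eta\le1/50$,
$$L\le2N^{1/4},\quad L^{m+1}\ge N,\quad \rho\sim\theta N^{-1/2},\quad p_0/n_0=O(N^{-0.21}),\quad h\sim f_m\theta^{2m}. \tag{3.1}$$

Fix disjoint vertex sets $\mathcal A,\mathcal B,\mathcal C$ not containing vertex 1, of sizes $M,M,p_0$. Split $\mathcal B$ into groups of size $L$. Let $S=\mathcal K\cap\mathcal C$ and $s_0=|S|$. Call $\mathcal K$ *typical* if

- $L\le s_0\le3L$;
- $|\mathcal K\cap\mathcal A|$ and $|\mathcal K\cap\mathcal B|$ are within $\sqrt K\ln N$ of $\rho M$;
- no group contains more than three clique vertices, and at most $NL\rho^2\ln N$ groups contain more than one.

The first two properties have probability $1-o(1)$ by Chebyshev's inequality. The expected numbers of pairs and of quadruples of clique vertices sharing a group are $O(NL\rho^2)$ and $O(NL^3\rho^4)=o(1)$, respectively. So the third has probability $1-o(1)$ by Markov's inequality. We condition on a typical $\mathcal K$. All estimates below are uniform over such $\mathcal K$.

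*From signs to normal variables.* Code edges by $+1$ and non-edges by $-1$. Let $\phi,\Phi$ be the standard normal density and distribution function. For $0<\alpha\le\theta$, let $\Gamma_\alpha$ be the random map that sends $+1$ to a $N(\alpha,1)$ variable, and $-1$ to a variable with density proportional to $[2\phi-\phi(\cdot-\alpha)]_+$. The image of a uniform sign is within
$$\int[\phi(z-\alpha)-2\phi(z)]_+\,dz\le1-\Phi(\alpha^{-1}\ln2-\alpha/2)$$
of $N(0,1)$ in total variation. This is smaller than any power of $1/N$. Rejection sampling from $\phi$, stopped after $N$ trials, implements $\Gamma_\alpha$ with failure probability at most $2^{-N}$. We use these maps at most $N^2$ times. So, at a total cost of $o(1)$, we may treat the images of uniform signs as exactly $N(0,1)$.

*A polynomial weight.* For $x\in\{\pm1\}^{\mathcal C}$, let $\bar x=s_0^{-1}\sum_{i\in S}x_i$. Let $\chi_k(x)$ be the $k$th elementary symmetric polynomial in $(x_i)_{i\in S}$. Under the uniform law, the $\chi_k$ are orthogonal with $\mathsf E\chi_k^2=\binom{s_0}k$, and $\mathsf E|\bar x|^k=O(L^{-k/2})$ for fixed $k$. Therefore
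$$\bar x^m=\sum_{k\le m}\alpha_k\chi_k(x),\qquad \alpha_k=O(L^{-(m+k)/2}),$$
with $\alpha_k=0$ for even $k$. The coefficients depend only on $s_0$ and $m$, and are computable in polynomial time.

Put $u_j=2\Phi(jb)-1$ and $u=u_1$. Then $|u_j|\le|j|b$ and $u\ge b/2$. Let $J=\max\{m,\lceil1/\eta\rceil\}$, and let $t$ be uniform on $[-1,1]$. Define $\omega$ as the unique polynomial of degree at most $J$ whose moments $w_k=\mathsf E[\omega(t)t^k]$ satisfy
$$w_k=\frac{2f_ma^m\alpha_k}{\rho Lb\,u^k}\quad(0\le k\le m),\qquad w_k=0\quad(m<k\le J). \tag{3.2}$$
The prescribed even moments vanish, so $\omega$ is odd. By (3.1), for $k\le m$,
$$w_k=O\big(\theta^{2m-1-k}L^{-(m+1)/2}/\rho\big)=O(\theta^{m-2})=o(1).$$
Since $J$ is fixed, $|\omega|\le1$ on $[-1,1]$ for large $N$.

*The pool.* We make $2M$ pairs $(x,y)\in\{\pm1\}^{\mathcal C}\times\mathbb R$. Each has a label, which is used only in the analysis.

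For each vertex of $\mathcal A$, let $x$ be its vector of edge signs to $\mathcal C$. Let $y$ be $\Gamma_h$ applied to its edge sign to vertex 1. The label is $*$ if the vertex is in $\mathcal K$, and $0$ otherwise.

Next, apply $\Gamma_\theta$ to each entry of the $\mathcal B\times(\mathcal C\cup\{1\})$ matrix of edge signs. Multiply each group of $L$ rows on the left by $H/\sqrt L$, where $H$ is a Hadamard matrix of order $L$. The resulting entries are independent normal variables with variance 1. Each row $(\xi_i)$ has mean $jb$ on $S\cup\{1\}$ and mean $0$ elsewhere, for an integer $j$ with $|j|\le3$. This $j$ is its label. Independently for each row, draw $t$ uniformly from $[-1,1]$, independent signs $\varsigma_i$ with mean $t$, and $\xi'\sim N(0,1)$. Set
$$x_i=\varsigma_i\,\mathrm{sign}(\xi_i)\quad(i\in\mathcal C),\qquad y=\omega(t)\,\xi_1+\sqrt{1-\omega(t)^2}\,\xi' .$$

Given $\mathcal K$, the labels are fixed and the pairs are independent. The law of a pair depends only on its label; denote it by $Q_*$ or $Q_j$. Under $Q_0$, which is the same for both kinds of pairs, $x$ is uniform and $y$ is an independent $N(0,1)$ variable. Under $Q_*$, $\bar x=1$ and $y\sim N(h,1)$ is independent of $x$. Under each of these laws, the coordinates of $x$ outside $S$ are uniform signs, independent of everything else.

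Let $\pi_*$ and $\pi_j$ be the proportions of the labels in the pool. A group with exactly one clique vertex gives $L$ labels equal to $\pm1$. Since $\mathcal K$ is typical,
$$\pi_*\sim\rho/2,\qquad \pi_1+\pi_{-1}=\rho L/2+O(\Delta),\qquad\sum_{|j|\ge2}\pi_j=O(\Delta), \tag{3.3}$$
where $\Delta=\rho L(K^{-1/2}+\rho L)\ln N$. By (3.1), $\Delta=o(\rho L)$, $b\Delta=O(N^{-1/2})$ and $\pi_0\ge1/2$.

Finally, draw $n_0$ pairs from the pool without replacement. Collect them into an $n_0\times p_0$ sign matrix $W$ and a vector $\tilde y$. By [11, Theorem 4], for an urn of $n'$ balls bearing $c'$ possible labels, the laws of $k$ labels drawn with and without replacement differ by at most $2c'k/n'$ in total variation. Here there are eight labels and $n_0/M\to0$. So the law of $(W,\tilde y)$ is within $o(1)$ of $Q^{\otimes n_0}$, where
$$Q=\pi_*Q_*+\sum_j\pi_jQ_j.$$

### 3.2 The conditional law of the response

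Let $g(x)=f(z_0+a\bar x)-f(z_0)$. Let $P$ be the law under which $x$ has the same marginal as under $Q$, while $y\sim N(g(x),1)$ given $x$.

**Lemma 3.1.** *The total variation distance between $P^{\otimes n_0}$ and $Q^{\otimes n_0}$ tends to $0$.*

*Proof.* In this proof, $\|\cdot\|_k$ is the norm of $L^k(Q_0)$, and an $O(\cdot)$ term in an identity between functions refers to $\|\cdot\|_2$. Write
$$\Lambda_z(x)=\prod_{i\in S}(1+zx_i)=\sum_kz^k\chi_k(x),\qquad e_z(y)=e^{zy-z^2/2},$$
and
$$\psi(x,y)=\sum_j\pi_j\,\mathsf E_t\big[\Lambda_{tu_j}(x)\,e_{jb\omega(t)}(y)\big],\qquad \bar\psi(x)=\sum_j\pi_j\,\mathsf E_t\Lambda_{tu_j}(x).$$
Since $g=h$ when $\bar x=1$,
$$dQ=\pi_*\,dQ_*+\psi\,dQ_0,\qquad dP=\pi_*\,dQ_*+\bar\psi\,e_{g(x)}(y)\,dQ_0 .$$
Adding a common measure does not increase the Hellinger distance, and $\psi\ge\pi_0\ge1/2$. Hence
$$\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le2\,\|\psi-\bar\psi e_g\|_2^2. \tag{3.4}$$

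We will show that $\psi-\bar\psi$ and $\bar\psi e_g-\bar\psi$ both equal $f_ma^m\bar x^my+O(N^{-1/2})$. We use two elementary bounds:
$$\|e_z-1-zy\|_2^2=e^{z^2}-1-z^2\le z^4\qquad(|z|\le1),$$
$$\|\Lambda_z\|_4^4=(1+6z^2+z^4)^{s_0}=O(1)\qquad(|z|\le3b).$$

For the first function, these bounds and (3.3) give
$$
\begin{aligned}
\psi-\bar\psi&=yb\sum_jj\pi_j\,\mathsf E_t[\omega(t)\Lambda_{tu_j}]+O(\rho Lb^2)\\
&=\tfrac12\rho Lb\,y\,\mathsf E_t[\omega(t)\Lambda_{tu}]+O(\rho+b\Delta).
\end{aligned}
$$
The terms with $j=1$ and $j=-1$ add because $u_{-1}=-u$, $\omega$ is odd and $t$ is symmetric. Now $\mathsf E_t[\omega(t)\Lambda_{tu}]=\sum_kw_ku^k\chi_k$. By (3.2), the terms with $k\le J$ contribute exactly $f_ma^m\bar x^my$. Since $|w_k|\le1$ and $s_0u^2\le3\theta^2$, the remaining terms satisfy
$$\Big\|\sum_{k>J}w_ku^k\chi_k\Big\|_2^2\le\sum_{k>J}\frac{(3\theta^2)^k}{k!}=O(N^{-2}).$$
Thus $\psi-\bar\psi=f_ma^m\bar x^my+O(N^{-1/2})$.

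For the second function, write
$$\bar\psi e_g-\bar\psi=gy+(\bar\psi-1)gy+\bar\psi\,(e_g-1-gy).$$
We have $|g|\le1$ and $\|g\|_8=O(L^{-m/2})=O(\sqrt{L/N})$. By (3.3), $\|\bar\psi-1\|_4=O(\rho L)$. By Hölder's inequality, the second and third terms have norms $O(\rho L^{3/2}N^{-1/2})$ and $O(L/N)$. Both are $O(N^{-1/2})$ by (3.1). By Taylor's formula, $|g-f_ma^m\bar x^m|\le C|\bar x|^{m+1}$, which has norm $O(L^{-(m+1)/2})=O(N^{-1/2})$. This proves the claim for the second function.

Therefore (3.4) is $O(1/N)$. The squared Hellinger distance between the product laws is then $O(n_0/N)=o(1)$. ∎

### 3.3 Orthogonalization and recovery of the clique

By Lemma 3.1, at a cost of $o(1)$ in total variation, we may assume $(W,\tilde y)\sim P^{\otimes n_0}$.

*Proof of Lemma 2.5 (1).* We add rows that make the design orthogonal. They must be small enough that their signal can be ignored.

Let $\Sigma=\mathsf E_P[xx^\top]$. Its diagonal entries are 1. Its other entries vanish outside $S\times S$ and are $O(\pi_*+\rho Lb^2)=O(\rho)$ inside. So $\|\Sigma-I_{p_0}\|=O(\rho L)$ in operator norm. The rows of $W$ are i.i.d. with squared length $p_0$. For such rows, [18, Theorem 5.6.1] states that
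$$\mathsf E\big\|W^\top W/n_0-\Sigma\big\|\le C\|\Sigma\|\Big(\sqrt{p_0\ln p_0/n_0}+p_0\ln p_0/n_0\Big).$$
Since $t$ has mean 0, the average row $\bar W=W^\top\mathbf 1/n_0$ satisfies $\mathsf E\|\bar W\|_2^2\le p_0/n_0+s_0\pi_*^2$.

Let $\zeta=N^{-1/10}$. By (3.1), with probability $1-o(1)$, we have $\|\bar W\|_2^2\le\zeta$, and
$$\Omega=(1+\zeta)n_0I_{p_0}-W^\top W-n_0\bar W\bar W^\top$$
has all its eigenvalues in $(0,2\zeta n_0]$. If this fails, or if $s_0\notin[L,3L]$, the procedure returns a fixed orthogonal design and $y^0=0$, and we set $\beta^0=0$.

Otherwise, compute the Cholesky factorization $\Omega=Z^\top Z$. Draw an $n_0\times p_0$ matrix $U$ uniformly among those whose columns are orthonormal and orthogonal to $\mathbf 1$. This can be done by the Gram–Schmidt process applied to normal vectors. Put
$$W'=UZ-\mathbf 1\bar W^\top,\qquad \kappa=\sqrt{2/(1+\zeta)},\qquad v=(a/s_0)\mathbf 1_S.$$
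With an independent $\epsilon'\sim N(0,I_{n_0})$, define
$$X^0=\begin{pmatrix}\mathbf 1&\kappa W\\ \mathbf 1&\kappa W'\end{pmatrix},\qquad \beta^0=\begin{pmatrix}z_0\\ v/\kappa\end{pmatrix},\qquad y^0=f(z_0)\mathbf 1+\begin{pmatrix}\tilde y\\ \epsilon'\end{pmatrix}.$$
Computing $X^0$ and $y^0$ requires only $G$ and $s_0$. We have
$$W^\top\mathbf 1+W'^\top\mathbf 1=0,\qquad W^\top W+W'^\top W'=(1+\zeta)n_0I_{p_0}.$$
Hence $(X^0)^\top X^0=2n_0I_{p_0+1}$. Also, $\beta^0$ has at most $3L+1\le4L$ nonzero coordinates.

In the upper half, the indices are $z_0+a\bar x\in I$. Given the design, these responses have exactly the law required by (1.1).

In the lower half, the indices are $z_0+(W'v)_i$. Since $\|v\|_2^2\le1/L$, we have $|\bar W^\top v|^2\le\zeta/L$. Given $W$, the vector $UZv$ is uniform on a sphere in $\mathbf 1^\perp$ with squared radius at most $2\zeta n_0/L$. So each of its coordinates has $2m$th moment $O((\zeta/L)^m)$. By (3.1),
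$$\mathsf E\Big[\sum_i(W'v)_i^{2m}\,\Big|\,W\Big]=O\big(n_0\zeta^mL^{-m}\big)=O(\zeta^3L)=O(N^{-1/20}).$$
Thus, with probability $1-o(1)$, all these indices lie in $I$ and
$$\sum_i\big[f(z_0+(W'v)_i)-f(z_0)\big]^2=o(1).$$
On that event, $(X^0,\beta^0)\in\mathcal O(2n_0,4L)$, and the conditional law of $y^0$ is within $o(1)$ of $N(f(X^0\beta^0),I_{2n_0})$.

Define $(X^*,\beta^*)$ to be $(X^0,\beta^0)$ when this pair lies in $\mathcal O(2n_0,4L)$. Otherwise let it be a fixed orthogonal design with zero coefficients. Draw $y^*$ from the exact model. This triple can be sampled in polynomial time by planting a clique oneself and running the procedure. This proves (1). ∎

*Proof of Lemma 2.5 (2).* Let $T$ be the set of rows of $W$ with $\bar x=1$. By the description of the laws $Q_*$ and $Q_j$, Chernoff bounds and a union bound, the following hold with probability $1-o(1)$:

- $|T|\ge\rho n_0/4$;
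- every row outside $T$ has $\bar x\le1/2$;
- in every column outside $S$, at most 60% of the entries in the rows of $T$ are $+1$.

On $T$ we have $g=h$. Outside $T$,
$$g\le f(z_0+a/2)-f(z_0)=(2^{-m}+o(1))h\le h/4 .$$
Let $\hat T=\{i\le n_0:\hat y_i^0>f(z_0)+h/2\}$. Each row in the symmetric difference of $T$ and $\hat T$ is predicted with error at least $h/4$. Since $h^2\rho n_0\asymp N^{1/2-(4m+2)\eta}$, (2.5) implies that there are only $o(|T|)$ such rows. Hence $S$ is exactly the set of columns in which at least 80% of the entries in the rows of $\hat T$ are $+1$.

In the graph $G$, the probability that some vertex outside $\mathcal K$ is adjacent to all of $S$ is at most $N2^{-L}=o(1)$. Outside this event, $\mathcal K$ consists of $S$ and its common neighbors. ∎
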